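# FIFO Scheduling in Multi-hop Wireless Networks Can Fail at Arbitrarily Low Adversarial Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keeping one FIFO queue per link is the simplest way to remove per-flow information from a multi-hop wireless network, and it is known to cost no throughput under i.i.d. arrivals. We show that it can cost almost all the throughput when the traffic mix changes over time.

For every $\rho>0$, we construct a network with static links and two-hop interference in which an adversary that observes the queues makes the backlog of *every* FIFO scheduler grow linearly. The adversary uses at most a fraction $\rho$ of the capacity in every time window, up to a constant burst. The scheduler may be centralized, know the route of every packet present, and idle links at will. The network and the burst depend on $\rho$ and are very large.

We also give a fixed arrival sequence of load just below one, on ten nodes without interference, that defeats even offline FIFO schedules. In contrast, a MaxWeight rule with hop-count priority keeps the backlog bounded in every network under all adversarial traffic of load below one. It needs no per-flow information and no shadow queues.

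## I. Introduction

The back-pressure algorithm [1] stabilizes a multi-hop network at every load inside the capacity region. It does so even when the traffic varies arbitrarily over time [2], [3]. Its price is a separate queue for every flow or destination at every node.

Much effort has gone into replacing these queues by a single first-in first-out (FIFO) queue per link. Bui, Srikant and Stolyar [4] do so by moving the per-flow state into counters. Ji, Joo and Shroff [5] remove the per-flow state altogether. For stochastic arrivals, they prove that their scheme is throughput-optimal with hop-count priority (PLQ-MWS), and with FIFO service (FLQ-MWS) when flows do not form loops. They ask whether per-link information suffices in general networks.

For i.i.d. arrivals the answer is yes. Bramson, D'Auria and Walton [6] prove that the Proportional Scheduler is throughput-optimal with FIFO queues; see also Li and Srikant [7]. These results suggest that the hop count is only a convenience of the analysis. However, they all assume that every flow has a long-run rate. It has remained unclear whether some FIFO scheduler can match back-pressure without this assumption, or at least come within a constant factor.

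Adversarial queueing theory [8] has studied *work-conserving* FIFO in wireline networks. That rule can be unstable [9], at any load above $1/2$ [10], and in fact at arbitrarily low load [11]. Free choice of routes does not always repair it [12]. The examples carry over to radio networks, again with a work-conserving transmission rule [13].

These results do not answer the question above, because each is built against one service rule. A wireless scheduler decides when each link transmits. It can hold packets back, smooth bursts and control how streams merge. To our knowledge, no earlier instability result covers all such decisions.

This paper makes three contributions.

First, we prove that *no positive fraction of the capacity region can be guaranteed with FIFO queues*. For every $\rho>0$ there is a network with two-hop interference in which adaptive traffic of load $\rho$ makes the backlog of every FIFO scheduler grow linearly. This covers the FIFO schemes of [4]–[6], and also schedulers with complete per-flow information. As in [9]–[11], we delay new packets behind old ones. The new ingredient is a recursive lower bound on the number of busy slots that holds for all service decisions.

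Second, we show that some loss remains without interference and with full knowledge of the future. On ten nodes, one fixed sequence of load $1-10^{-6}$ gives every FIFO schedule a linearly growing backlog. It yields Markov-modulated traffic, with dependent flows, under which every FIFO schedule has infinite time-average backlog.

Finally, we show that the hop count removes the entire loss. A MaxWeight rule with the priority discipline of [5] keeps the backlog bounded under all adversarial traffic of load below one, in every network. Under adversarial traffic, the two disciplines of [5] thus lie at opposite extremes.

Section II gives the model. Section III treats FIFO queues, and Section IV treats hop-count priority. Section V concludes. The proofs are in the appendices.

## II. System Model

A network is an undirected graph $\mathcal G$ in which each edge gives two directed links. Let $\mathcal E$ be the set of links. Interference is a symmetric relation on $\mathcal E$. A *feasible schedule* is a set of pairwise non-interfering links, viewed as a vector in $\{0,1\}^{\mathcal E}$. We write $\mathcal M$ for the set of feasible schedules and $Co(\mathcal M)$ for its convex hull. In the *two-hop* interference model [14], two distinct links interfere if they share a node or have adjacent endpoints.

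There is a finite set $\mathcal S$ of flows. Each flow has a fixed loop-free route of at most $L$ links.

Time is slotted. In each slot a feasible schedule is chosen, and each of its links transmits at most one packet. At the end of the slot, transmitted packets join their next link or leave the network, and newly injected packets join their first link. Buffers are unlimited and initially empty. The *backlog* $Q(t)$ is the number of packets in the network at the end of slot $t$.

For $x\in\mathbb R_+^{\mathcal E}$, let
$$\|x\|=\min\{\theta\ge 0 : x\le\theta\phi \text{ for some }\phi\in Co(\mathcal M)\}.$$
This function is monotone, homogeneous and subadditive. If no feasible schedule has more than $\alpha$ links, then
$$\frac1\alpha\sum_l x_l\le\|x\|\le\sum_l x_l. \tag{1}$$
If several vectors are supported on disjoint sets of links with no interference between the sets, then $\|\cdot\|$ of their sum is the largest of the individual values.

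The *load* of a set of packets is $\|x\|$, where $x_l$ counts those packets whose route contains $l$. Traffic is *$(\rho,b)$-bounded* if the packets injected in any $t$ consecutive slots have load at most $\rho t+b$. For constant rates, $\rho<1$ says that the rate vector is strictly inside the optimal throughput region of [5].

A *FIFO execution* is any sequence of injections and feasible transmissions in which every link sends its packets in order of arrival. Packets injected at one link in one slot arrive in an order given by the traffic. Other ties are broken arbitrarily, and links may idle at any time.

A *FIFO scheduler* is an online rule, possibly randomized, that produces FIFO executions. It may use the entire past, including the routes of all injected packets. A *strategy* of the adversary chooses the injections of each slot from the history of the earlier slots.

We use three immediate facts.

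**Lemma 1.**

1. *(Restriction.) Deleting any set of packets from a FIFO execution leaves a FIFO execution.*
2. *(Completion.) A finite FIFO execution with $U$ undelivered packets can be extended, by at most $LU$ slots without injections, to one that delivers all packets.*
3. *(Concatenation.) Joining $(\rho,b)$-bounded sequences with gaps of $\lceil b/\rho\rceil$ empty slots gives $(\rho,b)$-bounded traffic.*

*Proof.* Deletion preserves feasibility and the order of the remaining packets. For completion, transmit one head-of-line packet per slot. For concatenation, note that an interval meeting $j$ of the sequences contains $j-1$ gaps. ∎

## III. Scheduling with Per-link FIFO Queues

### A. Instability at Arbitrarily Low Load

The following proposition is our main result.

**Proposition 2.** *For every $\rho\in(0,1)$ there are a network with two-hop interference, a set of flows, constants $b$ and $c$, and a strategy with the following property. In every FIFO execution of the strategy, the traffic is $(\rho,b)$-bounded and*
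$$Q(t)\ge \frac{t/4-c}{L}\qquad\text{for all } t.$$
*The network has at most $2^{2^{O(1/\rho)}}$ nodes and flows.*

In particular, every deterministic FIFO scheduler fails on some fixed arrival sequence of load $\rho$. The proof compares the load of the traffic with the number of slots needed to deliver it.

**Definition 1.** A network with two-hop interference and a nonempty set of flows is an *$(r,w)$-trap* if there are constants $b,c\ge1$ such that, for every $T\ge1$, some strategy that injects only in slots $1,\dots,T$ satisfies the following in every FIFO execution.

- (T1) The traffic is $(r,b)$-bounded.
- (T2) If all packets are delivered, then at least $wT-c$ slots contain a transmission.

**Lemma 3.** *Let $0<r\le1$, $0\le w\le5$ and $0<\epsilon\le r/28$. If an $(r,w)$-trap exists, then an $(r+2\epsilon,\ w+r/4)$-trap exists.*

Repeated use of the lemma raises $w$ above one while $r$ hardly changes. We prove Lemma 3 in Appendix A and Proposition 2 in Appendix B. The idea is as follows.

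The new network consists of many mutually interfering *cells*, each containing a copy of the old trap. In each phase the adversary chooses one cell and runs the old strategy there. We call the resulting packets *residents*.

During the same phase it injects a thin stream of *followers*. A follower starts behind old packets in the other cells, retraces a resident route, and then crosses a long path whose links all interfere with each other. These paths do not interfere with the residents, so the followers add almost no load.

The old packets delay most followers until all residents have been injected. FIFO then keeps them behind the residents whose route they retrace. Hence the delayed followers of the last resident cross their long path only after all residents have left. Work that could have shared slots must be done in sequence.

The scheduler could leave these followers unfinished and serve them alongside a later phase in the same cell. But if it does so in every cell, there are so many old packets that the next phase can be made far longer. The leftover work is then negligible in comparison.

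Adaptivity is not needed if we ask only for unbounded queues.

**Corollary 4.** *In the network of Proposition 2, there is a random $(\rho,b)$-bounded traffic process, independent of the scheduler, under which every FIFO scheduler has $\sup_tQ(t)=\infty$ with probability one.*

### B. Instability of Offline Schedules

The next result has a much higher load. In exchange, it uses no interference and applies to schedules chosen with full knowledge of the future.

**Proposition 5.** *On the complete graph with ten nodes and no interference, there is a fixed $(1-10^{-6},\,2501)$-bounded arrival sequence, with routes of at most seven links, such that every FIFO execution has $Q(t)\ge t/20000$ for all $t$.*

The sequence keeps every link almost fully loaded, so the work owed to a link can hardly decrease. It first copies one long queue to several links. It then sends packets through these queues in series, which starves a further link for longer than any single queue could. The details are in Appendix C.

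**Corollary 6.** *In the same network there is $(1-10^{-6},\,2501)$-bounded traffic, modulated by an irreducible positive recurrent Markov chain, under which every FIFO execution satisfies $\frac1t\sum_{i\le t}Q(i)\to\infty$ with probability one.*

The flows in Corollary 6 are dependent, so it does not conflict with [5] or [6].

### C. What FIFO Can Guarantee

For comparison, we record what a simple scheme achieves. It is a variable-frame form of stop-and-go queueing [15].

**Gated FIFO Scheduler:** Time is divided into rounds. If $x$ is the vector of queue lengths at the start of a round, each link $l$ transmits exactly its first $x_l$ packets in that round. The round lasts at least one slot and at most $\|x\|+|\mathcal E|$ slots.

Such a round exists. The linear program defining $\|x\|$ has an optimal solution using at most $|\mathcal E|$ schedules, and we round their durations up.

**Proposition 7.** *In every network, the Gated FIFO Scheduler has the following properties.*

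1. *The backlog is bounded under $(\rho,b)$-bounded traffic with $\rho<1/L$.*
2. *If every flow has a long-run rate and the vector $a$ of total link rates satisfies $\|a\|<1$, then $Q(t)=o(t)$.*

The proof is in Appendix D. Part 1 is the analogue of a known wireline bound [10]. With Proposition 2, it places the load that FIFO can guarantee for routes of at most $L$ links between $1/L$ and $O(1/\log\log L)$. Part 2 shows that linear growth under all FIFO schedulers requires traffic without long-run rates.

## IV. Scheduling with Hop-count Priority

As in [5], a packet has *hop-class* $k$ while it waits at the $k$-th link of its route. Let $Z_{l,k}(t)$ be the number of packets at link $l$ with hop-class at most $k$ at the end of slot $t$.

**Priority MaxWeight Scheduler:** Give link $l$ the weight
$$w_l(t)=\sum_{k=1}^{L}Z_{l,k}(t)^{1/k}.$$
In slot $t+1$, choose $M\in\mathcal M$ that maximizes $\sum_lw_l(t)M_l$. Each chosen nonempty link sends a packet of the smallest hop-class present.

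*Remark:* Each weight depends only on the link's own queue. Unlike PLQ-MWS, the rule has no shadow queues, no rate estimates and no parameter tied to the load.

**Proposition 8.** *In every network, the Priority MaxWeight Scheduler keeps the backlog bounded under all $(\rho,b)$-bounded traffic with $\rho<1$. The bound depends only on the network, $L$, $\rho$ and $b$.*

Priority for packets near their source is known to stabilize wireline networks [9] and stochastic processing networks [16]. Here the decreasing exponents handle the interference.

The queue $Z_{l,k}$ differs from the corresponding outstanding work only by packets of hop-class below $k$. Those packets enter the weights with a larger exponent, so their effect on the Lyapunov drift is of lower order. Appendix E gives the proof.

## V. Conclusion

Under adversarial traffic, per-flow information is unnecessary, but FIFO order can be very costly. Hop-count priority supports every load below one. With FIFO queues, no scheduler guarantees any positive load over all networks with two-hop interference.

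Our low-load networks are dense and very large. We do not know whether the same collapse occurs under node-exclusive interference or for offline schedules. The gap between $1/L$ and $O(1/\log\log L)$ is also open. Our results do not decide whether FLQ-MWS itself is throughput-optimal under the independent arrivals assumed in [5].

## Appendix A: Proof of Lemma 3

Let $\mathcal G$ be an $(r,w)$-trap with $n$ nodes, flow set $\mathcal S$, and constants $b,c$. Put $f=|\mathcal S|$ and
$$h=\left\lceil \frac{f(n+3)}{\epsilon}\right\rceil,\qquad m=n+f(h+1)+1,\qquad K=\left\lceil\frac{24m^2}{\epsilon^2}\right\rceil .$$

**The network.** A *cell* has $m$ nodes and consists of the following disjoint parts:

- a copy of $\mathcal G$;
- for each $s\in\mathcal S$, a clique $D_s$ on $h+1$ nodes, called a *zone*;
- one *relay* node, adjacent to all other nodes of the cell.

A cell has no other edges. The network $\mathcal G'$ consists of $K$ cells, together with all edges between nodes of different cells. Let $\mathcal E'$ be its set of links. A link is *inside* a cell if both endpoints lie in the cell, and *outside* it if neither does.

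Two-hop interference gives the following.

- (a) Links in a copy of $\mathcal G$ interfere exactly as in $\mathcal G$. Links in one zone interfere pairwise. Within a cell, there is no interference between the copy and a zone, or between two zones.
- (b) Links inside different cells interfere. A link joining two cells interferes with every other link. Hence a feasible schedule has at most $m$ links.

Each cell has two kinds of flows. Its *resident* flows are those of its copy of $\mathcal G$. For each $s\in\mathcal S$ and each link $e$ outside the cell, it also has an *$s$-follower* flow. The route of this flow does the following in order:

1. It crosses $e$.
2. It moves to the first node of $s$ in the cell's copy of $\mathcal G$ and follows the route of $s$.
3. It moves to the relay and then into $D_s$.
4. It crosses a fixed path of $h$ links in $D_s$.

This route is loop-free. Apart from its $h$ zone links, it has at most $n+3$ links. All routes of $\mathcal G'$ therefore have at most $2m$ links.

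Finally, set
$$\tau_0=\left\lceil\frac{b+2h}{\epsilon}+\frac{3(h+h|\mathcal E'|+c)}{r}\right\rceil .$$

**The strategy.** Fix a horizon $T$. The strategy runs in consecutive phases. Suppose that $N$ packets are undelivered at the start of a phase. The length of the phase is
$$\tau=\max\left\{\tau_0,\left\lfloor\frac{\epsilon N}{2m}\right\rfloor\right\}.$$
If the phase would end after slot $T$, the strategy stops injecting for good.

Each phase has a *target* cell, chosen as follows. Every undelivered packet marks the target of the phase in which it was injected. It also marks the cells containing the endpoints of its current link. Each packet marks at most three cells, so some cell is marked by at most $3N/K$ packets. We take such a cell as the target.

This choice has two consequences. First, let $U$ be the number of undelivered packets from earlier phases with the same target. Since $N\le4m\tau/\epsilon$,
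$$2mU\le\frac{6mN}{K}\le\epsilon\tau. \tag{2}$$
Second, let $q_e$ be the queue length of link $e$ at the start of the phase, and let $N'$ be the sum of $q_e$ over the links outside the target. Then $N'\ge N-3N/K\ge N/2$.

Put $g=\lfloor r\tau/h\rfloor$. The phase injects residents of the target, and $g$ of the target's $s$-followers for each $s\in\mathcal S$.

*Long phase* ($\tau>\tau_0$). Run the strategy of $\mathcal G$ with horizon $\tau$ in the target's copy. Show it only the residents of this phase. By (a) and Lemma 1, it sees a FIFO execution in $\mathcal G$.

For each $s$ and each $j\le g$, inject an $s$-follower in slot $\lceil jh/r\rceil$ of the phase. Choose the first links so that each link $e$ outside the target receives at most $\lceil gq_e/N'\rceil$ of the $s$-followers. This is possible because these numbers sum to at least $g$.

*Short phase* ($\tau=\tau_0$). Compute the packets that the strategy of $\mathcal G$ with horizon $\tau$ would inject if nothing were transmitted in its $\tau$ slots. Inject them as residents in the last slot of the phase, in the same order. Inject all followers in that slot too, at any link outside the target.

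No resident of a short phase moves during the phase. So if their injections are dated back to the nominal slots, the residents again form a FIFO execution of the strategy of $\mathcal G$.

**Step 1: The load.** Consider $t$ consecutive slots of a long phase. The residents injected in them have load at most $rt+b$. For each $s$, at most $rt/h+1$ of the $s$-followers are injected, and their hops in $D_s$ have load at most $rt+h$. By (a), the residents and all zone hops together have load at most $rt+b+h$.

By (1), the other hops of the followers add at most
$$f(n+3)(rt/h+1)\le\epsilon t+h.$$
The total is at most $(r+\epsilon)t+b+2h$. The same bound with $t=\tau$ holds for a whole short phase.

By the choice of $\tau_0$, a whole phase therefore has load at most $(r+2\epsilon)\tau$. Any $t$ consecutive slots within one phase, long or short, have load at most $(r+2\epsilon)t+2\tau_0$. An interval covers at most two phases partially. Thus the traffic is $(r+2\epsilon,4\tau_0)$-bounded, which proves (T1).

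By (1) and (b), it also follows that $N\le2mT$ whenever a phase length is computed. Every such length is therefore at most $\tau_0+\epsilon T$. So the lengths $\tau_p$ of the phases $p=1,2,\dots$ that are run satisfy
$$\sum_p\tau_p\ge(1-\epsilon)T-\tau_0. \tag{3}$$

**Step 2: Most followers are late.** Call a follower *late* if it has not crossed its first link by the end of its phase. In a short phase, all followers are late.

In a long phase, a follower can cross its first link $e$ only after the $q_e$ old packets there have been transmitted. By (b), the phase contains at most $m\tau\le\epsilon N/2\le\epsilon N'$ transmissions. Hence the links that send all their old packets have $\sum q_e\le\epsilon N'$. For each $s$, these links receive at most $\epsilon g+|\mathcal E'|$ of the $s$-followers.

In both cases, the number $g_s$ of late $s$-followers is at least $(1-\epsilon)g-|\mathcal E'|$. Since $\tau\ge\tau_0$,
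$$hg_s-c\ \ge\ (1-\epsilon)r\tau-h-h|\mathcal E'|-c\ \ge\ \frac{r\tau}{2}\qquad\text{for every }s. \tag{4}$$

**Step 3: The cost of one phase.** Fix a phase $p$, and let $t$ be its last slot or any later slot. Let $B_p(t)$ count the slots up to $t$ in which a packet of phase $p$ crosses a link inside the target of $p$. Let $U_p(t)$ count the packets of phase $p$ that are undelivered at the end of slot $t$. We claim that
$$B_p(t)+2mU_p(t)\ge(w+r/2)\tau_p. \tag{5}$$

Restrict the execution to the packets of phase $p$, stop it at slot $t$, and complete it by Lemma 1. This adds at most $2mU_p(t)$ slots. It changes neither the injections of the phase nor which followers are late. It suffices to show that the completed execution uses links inside the target in at least $(w+r/2)\tau_p$ slots.

Let $\theta$ be the slot in which the last resident is delivered, and let $s$ be the flow of that resident. By (T2) for $\mathcal G$, residents are transmitted in at least $w\tau_p-c$ of the slots up to $\theta$.

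A late $s$-follower reaches the first link of $s$ after the phase has ended, and hence after that resident was injected. By FIFO, it leaves this link strictly after the resident, so it also joins the next link strictly later. By induction, it crosses every link of $s$ after the resident. All its zone hops therefore occur after slot $\theta$.

The links of $D_s$ interfere pairwise, so the late $s$-followers need $hg_s$ distinct slots after $\theta$. The total is at least $w\tau_p-c+hg_s$, and (4) gives (5).

If the phase has no residents, then (T2) gives $w\tau_p-c\le0$. The same count then holds with any $s$.

**Step 4: Summing over phases.** Consider a FIFO execution that delivers all packets. For a phase $p$, let $p^+$ be the next phase with the same target, and let $t_p$ be the slot just before $p^+$ starts. Applying (2) to $p^+$ gives
$$2mU_p(t_p)\le\epsilon\tau_{p^+}.$$
If $p^+$ does not exist, choose $t_p$ after the end of $p$ and so large that $U_p(t_p)=0$.

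The sets of slots counted by the numbers $B_p(t_p)$ are pairwise disjoint. For phases with the same target, they lie in disjoint time intervals. For phases with different targets, this follows from (b).

The map $p\mapsto p^+$ is injective. By (5) and (3), the number of slots containing a transmission is thus at least
$$\left(w+\frac r2-\epsilon\right)\sum_p\tau_p\ \ge\ \left(w+\frac r2-7\epsilon\right)T-6\tau_0\ \ge\ \left(w+\frac r4\right)T-6\tau_0 .$$
Here we used $w+r/2\le6$ and $\epsilon\le r/28$. This proves (T2). ∎

## Appendix B: Proofs of Proposition 2 and Corollary 4

**Proposition 2.** Let $d=\lceil32/\rho\rceil$ and $\epsilon=\rho/(8d)$. A single edge with one flow is a $(\rho/2,0)$-trap, using the strategy that injects nothing.

Apply Lemma 3 repeatedly. Each step increases $w$ by at least $\rho/8$. So for every $j\le d$ we obtain a $(\rho/2+2j\epsilon,\ j\rho/8)$-trap. The last one is a $(3\rho/4,\,4)$-trap. Let $b,c$ be its constants.

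Divide time into epochs $j=0,1,\dots$ of lengths $T_j=2^j\lceil4b/\rho\rceil$. In epoch $j$, run the trap's strategy with horizon $T_j$, showing it only the packets of that epoch. A whole epoch has load at most $3\rho T_j/4+b\le\rho T_j$. Hence the traffic is $(\rho,2b)$-bounded.

Let $t$ lie in epoch $j+1$, so that $t<4T_j$. Up to slot $t$, packets of epoch $j$ have been transmitted in at most $T_j+T_{j+1}=3T_j$ slots. Restrict the execution to these packets and complete it. By (T2),
$$3T_j+LQ(t)\ge4T_j-c.$$
Thus $Q(t)\ge(t/4-c)/L$. Enlarging $c$ covers epoch $0$.

It remains to bound the size. Suppose that $n$, $f$ and $1/\epsilon$ are at most $S$, where $S\ge256$. Then $h\le2S^3$, $m\le3S^4$ and $K\le S^{11}$. So $\mathcal G'$ has at most $S^{16}$ nodes and at most $Kf(1+S^{32})\le S^{45}$ flows. After $d$ steps, both numbers are at most $(1/\epsilon)^{45^d}=2^{2^{O(1/\rho)}}$. ∎

**Corollary 4.** Take $b$ from the statement of Proposition 2. The traffic consists of independent runs, joined as in Lemma 1. The run lengths are fixed in advance so that every positive integer occurs infinitely often. A run of length $T$ is uniformly distributed over the finitely many $(\rho,b)$-bounded sequences of $T$ slots.

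Condition on the scheduler's randomness and on all earlier runs. The scheduler is then deterministic. The strategy of Proposition 2, shown only the packets of the current run, would produce one particular sequence against it.

The run equals this sequence with a positive probability that depends only on $T$. So with probability one, for every $T$, some run of length $T$ does. The backlog at the end of that run is at least $(T/4-c)/L$. ∎

## Appendix C: Proofs of Proposition 5 and Corollary 6

**The sequence.** Slots whose index is a multiple of $10^6$ are *silent* and have no injections. In every other slot we inject at most one multi-hop packet, together with one single-hop packet on every link not on that packet's route. In slot 1 we inject no multi-hop packet, and we add 2500 single-hop packets at one link. This traffic is $(1-10^{-6},2501)$-bounded.

After slot 1, time is divided into cycles with parameters $u_1=25$ and $u_{j+1}=\lceil1.2u_j\rceil\le1.24u_j$. A cycle with parameter $u$ has one *trial* for each of the 90 links.

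In the trial for link $e$, name the eight nodes not on $e$ as $v_1,\dots,v_8$. Put
$$x_1=(v_1,v_2),\quad y_1=(v_2,v_3),\quad x_2=(v_4,v_5),\quad y_2=(v_5,v_6),\quad z=(v_7,v_8).$$
The trial has four steps, with the following multi-hop packets in the non-silent slots.

1. For $900u$ slots, there are none.
2. For $99u$ slots, they cross $e$ and then visit $v_1,\dots,v_6$.
3. For $900u$ slots, there are none.
4. For $125u$ slots, they alternate between the routes $v_1v_2v_3v_7v_8$ and $v_4v_5v_6v_7v_8$.

**Proposition 5.** Let the *workload* $W_l$ be the number of undelivered packets that still have to cross $l$. It cannot decrease in a non-silent slot, and it decreases by at most one in a silent slot. A cycle lasts fewer than $2\cdot10^5u$ slots, so it has at most $u$ silent slots.

We claim that if $W_e\ge100u$ for some $e$ at the start of a cycle, then some workload is at least $124u$ at its end. Suppose not. Then all workloads stay below $125u$ throughout the cycle.

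In steps 1 and 3, no packet can stay at one link for $126u$ consecutive slots, because at least $125u$ single-hop packets would queue behind it. Routes have at most seven links, and $7\cdot126<900$. So at the end of each of these steps no multi-hop packet remains, and every queue length equals its workload.

Consider the trial for $e$. After step 1, the queue at $e$ holds at least $99u$ packets. Hence no multi-hop packet of step 2 crosses $e$ during that step. From the end of step 2 to the end of the cycle, the workloads of $x_1,y_1,x_2,y_2$ are therefore at least $98u$.

During step 4, the queue length at $x_i$ equals its workload, so it is at least $98u$. At most $63u$ multi-hop packets are injected on each of the two routes. So the queue length at $y_i$ is at least $35u$.

At most two packets join any of these queues in one slot. A multi-hop packet of step 4 therefore needs at least $(98u-2)+(35u-2)>125u$ slots to cross $x_i$ and $y_i$. None of them crosses $z$ during the step. Thus $W_z\ge124u$ at the end of the cycle, a contradiction.

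By induction, some workload is at least $100u_j$ at the start of cycle $j$. Throughout that cycle $Q(t)\ge99u_j$, while
$$t\le1+2\cdot10^5\sum_{i\le j}u_i\le1+1.2\cdot10^6u_j.$$
Hence $Q(t)\ge t/20000$. ∎

**Corollary 6.** Let $X_1,X_2,\dots$ be i.i.d. positive integers with $\Pr(X_i=x)$ proportional to $x^{-5/2}$. Run $i$ consists of the first $X_i$ slots of the sequence above. Join the runs as in Lemma 1.

The current run length, together with the position in the run or its following gap, forms an irreducible Markov chain. It is positive recurrent because $\mathrm E X_i<\infty$.

By restriction and Proposition 5, the sum of $Q$ over run $i$ is at least $X_i^2/40000$. Since $\mathrm EX_i^2=\infty$, the strong law of large numbers shows that the sum of $Q$ over the first $j$ runs, divided by $j$, tends to infinity. The first $j+1$ runs and gaps last $O(j)$ slots almost surely. The claim follows. ∎

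## Appendix D: Proof of Proposition 7

Let round $j$ start after $t_j$ slots, have length $T_j$, and begin with queue vector $x^j$. Put $T_j=0$ for $j\le0$. A packet injected in round $i$ makes its $k$-th hop in round $i+k$. So all packets present at the start of round $j$ were injected in the previous $L$ rounds.

For part 1, this gives
$$T_j\le\rho(T_{j-1}+\dots+T_{j-L})+b+|\mathcal E|.$$
By induction, $T_j\le(b+|\mathcal E|)/(1-\rho L)$. The backlog is therefore bounded.

For part 2, a flow $s$ of rate $\lambda_s$ injects $\lambda_sT_{j-k}+o(t_j)$ packets in round $j-k$, for $1\le k\le L$. Hence $x^j\le a\max_{1\le k\le L}T_{j-k}+o(t_j)$, and
$$T_j\le\|a\|\max_{1\le k\le L}T_{j-k}+o(t_j).$$
It follows that $\gamma=\limsup_jT_j/t_j$ is finite and satisfies $\gamma\le\|a\|\gamma$. So $\gamma=0$. The packets present during round $j$ were injected in rounds $j-L,\dots,j$, and hence number $o(t_j)$. ∎

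## Appendix E: Proof of Proposition 8

Let $Y_{l,k}$ be the number of undelivered packets that have $l$ among the first $k$ links of their route and have not yet crossed $l$. Put $N_k=\sum_lZ_{l,k}$ and $N_0=0$. A packet counted in $Y_{l,k}$ but not in $Z_{l,k}$ has hop-class below $k$. Hence $Z_{l,k}\le Y_{l,k}\le Z_{l,k}+N_{k-1}$. Since $x\mapsto x^{1/k}$ is increasing and subadditive,
$$0\le Y_{l,k}^{1/k}-Z_{l,k}^{1/k}\le N_{k-1}^{1/k}. \tag{6}$$

Define
$$V=\sum_{l}\sum_{k=1}^L\frac{k}{k+1}Y_{l,k}^{1+1/k},\qquad W=\max_{M\in\mathcal M}\sum_lw_lM_l.$$
A single link is a feasible schedule, so $Z_{l,k}\le W^k$. Therefore
$$N_{k-1}^{1/k}\le|\mathcal E|\,(1+W^{1-1/L}). \tag{7}$$

Fix an integer $\tau$ with $(1-\rho)\tau\ge b+1$, and consider a window of $\tau$ slots. Below, all state variables are evaluated at the start of the window, and $\Delta$ denotes the change over it. Implied constants depend only on the network, $L$, $\rho$ and $b$.

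The window contains $O(1)$ injections and transmissions. So each of $Y_{l,k}$, $Y_{l,k}^{1/k}$ and $w_l$ varies by $O(1)$ within it. By the mean value theorem, (6) and (7),
$$\Delta V\le\sum_{l,k}Z_{l,k}^{1/k}\,\Delta Y_{l,k}+O(1+W^{1-1/L}).$$

Let $a_l$ count the packets injected in the window whose route contains $l$. Let $\sigma_l$ count the slots of the window in which $l$ is scheduled.

If $Z_{l,k}\ge\tau$, the priority rule makes every activation of $l$ send a packet of hop-class at most $k$. In that case $\Delta Y_{l,k}\le a_l-\sigma_l$. Otherwise $Z_{l,k}^{1/k}=O(1)$. Thus
$$\sum_{l,k}Z_{l,k}^{1/k}\,\Delta Y_{l,k}\le\sum_lw_l(a_l-\sigma_l)+O(1).$$

The traffic bound gives $\sum_lw_la_l\le(\rho\tau+b)W$. The MaxWeight rule gives $\sum_lw_l\sigma_l\ge\tau W-O(1)$. Combining these,
$$\Delta V\le-W+O(1+W^{1-1/L}).$$

So $\Delta V$ is always bounded above by a constant, and it is negative once $W$ exceeds some constant $W_0$. If $W\le W_0$, then the backlog $N_L$ is at most $|\mathcal E|W_0^L$, and so $V$ is at most a constant.

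It follows that $V$ is bounded at all multiples of $\tau$. Since $Q\le\sum_lY_{l,L}$, and $Q$ changes by $O(1)$ within a window, the backlog is bounded at all times. ∎
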